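# A short proof of the interpolation peak for parameterized quantum circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kempkes et al. recently argued that a Hessian-based lower bound on the expected risk of *parameterized quantum circuits* (PQCs) peaks when the number of parameters equals the number of training points. Their proof whitens the gradients and applies a Marčenko–Pastur theorem for matrices with dependent entries. In this work, we obtain the peak without any limit theorem from random matrix theory. A single test vector handles the interpolation threshold, and a single leave-one-out inequality handles both sides of it. The argument also shows that the peak is strict and bounds its relative height. We spell out the conventions on which the original statement relies, and show by example that its concentration estimate must be uniform in the model size.

---

How the performance of a trained model depends on its size is a basic question in *quantum machine learning*. Many classical models display *double descent*: the test error peaks where the number of parameters $p$ reaches the number of training points $N$, and falls again afterwards [1]. Ref. [2] linked this peak to the smallest non-zero eigenvalue of the training Hessian through a lower bound on the expected risk. The main result of Kempkes et al. [3, Theorems 1 and C.3] places the maximum of this bound at $p=N$ for gradient-trained PQCs.

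The proof in Ref. [3], the only one we know of, first determines the entire limiting spectrum of the whitened gradient covariance. This is more than the peak requires. It also leaves a step open, since a limiting spectral distribution bounds the smallest eigenvalue only from above [4, Eq. (1.6)]. Matching lower bounds are separate theorems. For $p<N$, Ref. [4] proves one by refining the barrier method of Ref. [5].

Elementary approaches exist for linear regression. Refs. [6, 7] give distribution-free lower bounds on the expected error near interpolation, but these do not bound it from above elsewhere. Ref. [8] locates the minimum of the least singular value by interlacing. That argument needs nested models, and it does not survive the constant factors lost in passing from initial to trained parameters.

In this work, we prove only as much as the comparison needs. The relevant eigenvalue is at most of order $N^{-1}$ at the threshold and at least of order $N^{-1/2}$ at every other ratio $p/N$. This gap absorbs all the constants.

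## Preliminaries

We consider a scalar-output PQC $f_\vartheta(x)=\operatorname{Tr}\{\rho(x;\vartheta)O\}$ with $\vartheta\in\mathbb R^p$. It is trained with the mean-squared error on a set $S$ of $N$ i.i.d. samples, from an initialization $\vartheta_0$ to a local minimum $\hat\vartheta$. The risk bound of Refs. [2, 3] is the quantity

$$
\mathcal L'(S)+\frac{\alpha\,\xi_{\min}^2}{N+1}\,\frac{\lambda_{\min}(C_f(\hat\vartheta))}{\lambda_{\min}(\hat H)} .\tag{1}
$$

Here, $\mathcal L'(S)$ is the add-one-in loss, $\alpha\xi_{\min}^2$ measures the test residuals, $C_f$ is the uncentered covariance of the function gradients, and $\hat H$ is the training Hessian. The symbol $\lambda_{\min}$ denotes the smallest non-zero eigenvalue. Appendix A gives the definitions.

The Hessian is the sum of the sample covariance $\hat C$ of the gradients and a functional part $\hat H^f$. Before locating the peak, Ref. [3] replaces the denominator in Eq. (1) by its upper bound $\lambda_{\min}(\hat C)+\lambda_{\max}(\hat H^f)$. We do the same. The replacement changes nothing for $p\ge N$. We call the resulting eigenvalue ratio the *spectral factor*.

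## The interpolation peak in PQCs

**Theorem 1 (Peak at interpolation – informal).** *In the setting of Ref. [3], the spectral factor is at least of order $N$ at $p=N$, and at most of order $\sqrt N$ when $p/N\to\gamma\neq1$. With probability tending to one, the lower bound on the expected risk is therefore strictly larger at $p=N$ than at ratio $\gamma$.*

Appendix B contains the formal statement, Theorem B.1, and Appendix C the complete proof.

The idea is as follows. Let $Z$ be the matrix whose columns are the initial gradients $g_1,\dots,g_N$. For $p=N$, take a unit vector $v$ orthogonal to the first $N-1$ columns. Then

$$
\lambda_{\min}(ZZ^\top)\le (v^\top g_N)^2 ,
$$

and the right-hand side has bounded mean because $v$ is independent of $g_N$. Hence $\lambda_{\min}(ZZ^\top/N)$ tends to zero, its least possible value. This is the conclusion for which Ref. [3] uses whitening, concentration of quadratic forms and the Marčenko–Pastur law.

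To see that the maximum is strict, consider $R=(\mathbb I+ZZ^\top)^{-1}$ and $Q=(\mathbb I+Z^\top Z)^{-1}$. Removing one column shows that $Q_{ii}\operatorname{Tr}R$ has bounded moments. Counting dimensions gives $\operatorname{Tr}R\ge p-N$ and $\operatorname{Tr}Q\ge N-p$. Away from the threshold, one of the two matrices thus has a large trace, and we show that this forces the other to be small.

## Discussion

Our proof uses the Sherman–Morrison formula and standard moment inequalities. It needs no centering, whitening or limiting spectral law, and it also yields the peak of the upper bound in Ref. [3] (Appendix D). It does not identify the limit of the smallest eigenvalue for $\gamma\ne1$, which the theorem does not require.

The statement in Ref. [3] leaves several points informal, and we fix them following its proof. In particular, we take the concentration of the gradients to be uniform in $p$. Appendix E shows that a strict peak can fail without such uniformity.

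Two limitations are shared with the original argument. First, for $p<N$ we treat the relaxed denominator. We cover the unrelaxed one only under an additional sign condition on $\hat H^f$. Second, the weight $\alpha\xi_{\min}^2$ is treated as a positive factor of fixed order. If test residuals can be arbitrarily small, this weight vanishes, and only the claims about the spectral factor have content.

---

# Supplementary Material

## Appendix A: Framework

Let $S=\{(x_i,y_i)\}_{i=1}^N$ be i.i.d., with $x_i\sim\mathcal N(0,\mathbb I_d)$ and $y_i\in\mathbb R$. The loss is $\ell((x,y);\vartheta)=\frac12(f_\vartheta(x)-y)^2$, and $\hat{\mathcal L}_S$ is its average over $S$. The initialization $\vartheta_0$ is fixed independently of $S$. Training returns a point $\hat\vartheta$ with $\nabla\hat{\mathcal L}_S(\hat\vartheta)=0$ and $\hat H:=\nabla^2\hat{\mathcal L}_S(\hat\vartheta)\succeq0$.

Standard encoding gates make $\nabla_\vartheta f_\vartheta(x)$ real analytic in $x$. We assume this for now and treat other encodings in Appendix D.

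Define

$$
Z(\vartheta)=[\nabla f_\vartheta(x_1),\dots,\nabla f_\vartheta(x_N)],\qquad \hat C(\vartheta)=\tfrac1N Z(\vartheta)Z(\vartheta)^\top .
$$

With training residuals $e_i=f_{\hat\vartheta}(x_i)-y_i$, differentiation gives

$$
Z(\hat\vartheta)e=0,\qquad \hat H=\hat C(\hat\vartheta)+\hat H^f,\qquad \hat H^f=\frac1N\sum_{i=1}^N e_i\nabla^2f_{\hat\vartheta}(x_i).\tag{A1}
$$

For a fresh sample $z=(x,y)$, let $\alpha$ be the probability that $f_{\hat\vartheta}(x)\neq y$, and let $\xi_{\min}^2$ be the least non-zero squared residual. Let $C_f(\vartheta)$ be the mean of $\nabla f_\vartheta(x)\nabla f_\vartheta(x)^\top$ conditioned on a non-zero residual. The add-one-in loss $\mathcal L'(S)\ge0$ is the mean loss at $z$ after training on $S\cup\{z\}$.

At initialization, we abbreviate

$$
g=\nabla f_{\vartheta_0}(x),\qquad g_i=\nabla f_{\vartheta_0}(x_i),\qquad Z=Z(\vartheta_0),\qquad s_p=\lambda_{\min}(ZZ^\top).
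$$

As in Appendix D of Ref. [3], we identify $C_f(\vartheta_0)$ with $\mathbb E[gg^\top]$. This is automatic when $\alpha=1$. We set $\lambda_{\min}(0)=0$.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|X\|_r=(\mathbb E|X|^r)^{1/r}$ for scalar random variables. The notation $X_N=O_P(a_N)$ means $\lim_{t\to\infty}\limsup_N\mathbb P(|X_N|>ta_N)=0$. "With high probability" means with probability tending to one.

## Appendix B: The interpolation peak in PQCs

We use the assumptions of Ref. [3], with the same numbering. Constants do not depend on $p$ or $N$, and statements about trained quantities need only hold with high probability.

1. The probability $\alpha$ is positive.
2. Near the threshold, $\lambda_{\max}(\hat H^f)$ is non-increasing as $p$ rises to $N$.
3. For $p\ge N$, the matrix $Z(\hat\vartheta)$ has rank $N$.
4. There are constants $A,B,A',B'>0$ with
$$
A\le\frac{\lambda_{\min}(\hat C(\hat\vartheta))}{\lambda_{\min}(\hat C(\vartheta_0))}\le B,\qquad A'\le\frac{\lambda_{\min}(C_f(\hat\vartheta))}{\lambda_{\min}(C_f(\vartheta_0))}\le B'.
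$$
5. There are constants $c,c'>0$ with $c\,\mathbb I\preceq C_f(\vartheta_0)\preceq c'\,\mathbb I$.
6. The Hessian satisfies $\lambda_{\min}(\hat H^f)\le\lambda_{\min}(\hat H)-\lambda_{\min}(\hat C(\hat\vartheta))\le\lambda_{\max}(\hat H^f)$.
7. Near the threshold, the add-one-in loss does not dominate the bound.

Indexing quantities by the model size, we set

$$
D_p=\lambda_{\min}(\hat C(\hat\vartheta))+\lambda_{\max}(\hat H^f),\qquad \Phi_p=\frac{\lambda_{\min}(C_f(\hat\vartheta))}{D_p},
$$

$$
w_p=\alpha\xi_{\min}^2,\qquad T_p=\frac{w_p\Phi_p}{N+1},\qquad \mathcal B_p=\mathcal L'_p+T_p .
$$

By Assumption 6, $\mathcal B_p$ is at most the expression in Eq. (1). It is the lower bound that the proof in Ref. [3] analyzes. That proof relies on three conventions, which we make explicit.

**(C1) Uniform concentration.** There are constants $a,a'>0$ such that every 1-Lipschitz function $h:\mathbb R^p\to\mathbb R$ satisfies
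$$
\mathbb P(|h(g)-\mathbb Eh(g)|>t)\le ae^{-a't^2}\quad\text{for all }t>0.
$$
This is the exponential concentration from which Ref. [3] derives its limit for quadratic forms. If $x\mapsto g(x)$ is $L$-Lipschitz uniformly in $p$, Gaussian concentration [11, Theorem 5.6] gives it with $a=2$ and $a'=1/(2L^2)$.

**(C2) The weight.** Ref. [3] treats $w_p$ as a positive constant. We need only $w_N>0$ and $w_p/w_N=O_P(1)$.

**(C3) Non-domination.** We read Assumption 7 as
$$
\mathcal L'_p-\mathcal L'_N\le bT_p+\eta T_N
$$
for constants $b\ge0$ and $0\le\eta<1$. This holds if $\mathcal L'_p\le bT_p$. It also holds if $|\mathcal L'_p-\mathcal L'_N|\le\eta|T_p-T_N|$.

**Theorem B.1 (Peak at interpolation).** *Consider the setting of Appendix A, and let $N\to\infty$.*

*(i) Under Assumptions 3–5 alone, at $p=N$ we have $D_N=\lambda_{\min}(\hat H)$ with high probability, and $1/\Phi_N=O_P(1/N)$. In particular, the spectral factor tends to $+\infty$ in probability.*

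*(ii) Let $p/N\to\gamma\in(0,\infty)\setminus\{1\}$, with $\gamma$ in the range covered by Assumptions 2 and 7. Under Assumptions 1–7, read with (C1)–(C3),*

$$
\frac{\Phi_p}{\Phi_N}=O_P(N^{-1/2})\qquad\text{and}\qquad \mathbb P(\mathcal B_p<\mathcal B_N)\to1 .
$$

*Thus the lower bound attains its maximum at $p=N$ with high probability in the proportional limit. Part (ii) also holds with $\lambda_{\min}(\hat H)$ in place of $D_p$ if $\gamma>1$, or if $\gamma<1$ and $\lambda_{\min}(\hat H^f)\ge0$.*

## Appendix C: Proof of Theorem B.1

We estimate $s_p$ at the threshold, then away from it, and finally compare the two. Testing against a normal vector is the opening step of Ref. [9], and the use of analyticity to obtain full rank follows Ref. [7].

**Lemma C.1 (At the threshold).** *Under Assumption 5, $\mathbb E\,s_N\le c'$.*

*Proof.* For $u\ne0$, the analytic function $x\mapsto u^\top g(x)$ has positive second moment, so its zero set has measure zero. Hence each $g_i$ almost surely avoids the span of its predecessors, and $Z$ is invertible. Choose a unit vector $v$ orthogonal to $g_1,\dots,g_{N-1}$, as a function of these vectors only. Then

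$$
\mathbb E\,s_N\le\mathbb E\,\|Z^\top v\|^2=\mathbb E\,(v^\top g_N)^2\le c'.\qquad\square
$$

Concentration enters only through the next two moment bounds.

**Lemma C.2 (Moments).** *Under Assumption 5 and (C1), there is a constant $\kappa$ such that, for every deterministic matrix $0\preceq M\preceq\mathbb I$, the variable $q=g^\top Mg$ satisfies*

$$
\|\sqrt q\|_4\le\kappa\,(1+\sqrt{\operatorname{Tr}M}),\qquad \Big\|\frac{\operatorname{Tr}M}{1+q}\Big\|_8\le\kappa .
$$

*Proof.* The function $\sqrt q=\|M^{1/2}g\|$ is 1-Lipschitz in $g$. Integrating the tail in (C1) bounds $\|\sqrt q-\mathbb E\sqrt q\|_{16}$ by a constant. The number $m=\|\sqrt q\|_2$ differs from $\mathbb E\sqrt q$ by at most that constant. Hence $\Delta=\sqrt q-m$ has $\|\Delta\|_{16}=O(1)$.

Assumption 5 gives $c\operatorname{Tr}M\le m^2\le c'\operatorname{Tr}M$. The first claim follows from $\sqrt q=m+\Delta$. The second follows from $m^2\le2q+2\Delta^2\le(1+q)(2+2\Delta^2)$. $\square$

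The resolvent identities in the next proof are standard [10]. Summing the diagonal identity over the sample is the leverage-score count used in Ref. [6].

**Lemma C.3 (Away from the threshold).** *Under Assumption 5 and (C1), if $p/N\to\gamma\ne1$, then $1/s_p=O_P(N^{-1/2})$.*

*Proof.* Set

$$
R=(\mathbb I_p+ZZ^\top)^{-1},\qquad Q=(\mathbb I_N+Z^\top Z)^{-1}=\mathbb I_N-Z^\top RZ .
$$

Both matrices have $1/(1+s_p)$ as an eigenvalue. It therefore suffices to show that one of them has norm $O_P(N^{-1/2})$.

Let $R_i$ be defined like $R$ with column $i$ removed, and $R_{ij}$ with columns $i$ and $j$ removed. Then $0\preceq R\preceq R_j\preceq R_{ij}\preceq\mathbb I$. With $q_i=g_i^\top R_ig_i$, the Sherman–Morrison formula gives

$$
Rg_i=\frac{R_ig_i}{1+q_i},\qquad Q_{ii}=\frac1{1+q_i}.\tag{2}
$$

Since $R_i$ is independent of $g_i$, we may apply Lemma C.2 conditionally with $M=R_i$. Together with $\operatorname{Tr}R\le\operatorname{Tr}R_i$, this yields

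$$
\|Q_{ii}\operatorname{Tr}R\|_8\le\kappa .\tag{3}
$$

*Overparameterized regime, $\gamma>1$.* Here $\operatorname{Tr}R\ge p-N$, so Eq. (3) gives $\|Q_{ii}\|_8=O(1/N)$. For $i\neq j$, removing the two columns in turn gives

$$
|Q_{ij}|=|g_i^\top Rg_j|=\frac{|g_i^\top R_{ij}g_j|}{(1+q_i)(1+g_j^\top R_{ij}g_j)}\le Q_{ii}\,Q_{jj}\,|g_i^\top R_{ij}g_j| .
$$

The vector $R_{ij}g_j$ is independent of $g_i$ and has length at most $\|g_j\|$. Apply the first bound of Lemma C.2 to $g_i$ with a rank-one projector, and then to $g_j$ with $M=\mathbb I$. This gives $\|g_i^\top R_{ij}g_j\|_4=O(\sqrt p)$. Hölder's inequality with exponents $8,8,4$ now yields $\|Q_{ij}\|_2=O(N^{-3/2})$. Therefore

$$
\mathbb E\|Q\|^2\le\sum_{i,j}\mathbb E\,Q_{ij}^2=O(1/N),
$$

and Markov's inequality gives $\|Q\|=O_P(N^{-1/2})$.

*Underparameterized regime, $\gamma<1$.* Here $\operatorname{Tr}Q\ge N-p$, so summing Eq. (3) over $i$ gives

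$$
\mathbb E\operatorname{Tr}R\le\frac{\kappa N}{N-p}=O(1).
$$

The matrix $R_1-R$ has rank at most one and norm at most one. Hence $\mathbb E\,q_1\le c'(\mathbb E\operatorname{Tr}R+1)=O(1)$. By symmetry among the columns,

$$
N\,\mathbb E\|Rg_1\|^2=\mathbb E\operatorname{Tr}\{RZZ^\top R\}=\mathbb E\operatorname{Tr}\{R-R^2\}=O(1).
$$

By Eq. (2) and Markov's inequality, $\|R_1g_1\|=(1+q_1)\|Rg_1\|=O_P(N^{-1/2})$.

Let $v$ be a top unit eigenvector of $R_1$, chosen as a function of $R_1$. Then $\|R_1g_1\|\ge\|R_1\|\,|v^\top g_1|$. Conditionally on $R_1$, the variable $X=(v^\top g_1)^2$ has $\mathbb EX\ge c$ and $\mathbb EX^2\le(2\kappa)^4$. The Paley–Zygmund inequality, $\mathbb P(X\ge\mathbb EX/2)\ge(\mathbb EX)^2/(4\,\mathbb EX^2)$, thus gives, for all $t>0$,

$$
\frac{c^2}{64\kappa^4}\,\mathbb P(\|R_1\|>t)\le\mathbb P\big(\|R_1g_1\|>t\sqrt{c/2}\big).
$$

We conclude that $\|R\|\le\|R_1\|=O_P(N^{-1/2})$. $\square$

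*Proof of Theorem B.1.* We work on the high-probability event on which the assumptions hold. For $p\ge N$, Assumption 3 and Eq. (A1) force $e=0$, as observed in Refs. [3, 12]. Thus $\hat H^f=0$ and $D_p=\lambda_{\min}(\hat H)=\lambda_{\min}(\hat C(\hat\vartheta))$. Assumptions 4 and 5, Lemma C.1 and Markov's inequality give

$$
\frac1{\Phi_N}\le\frac{B}{A'c}\,\frac{s_N}{N}=O_P(1/N).
$$

This proves (i).

For $p<N$, Assumption 2 and the vanishing of $\hat H^f$ at $p=N$ give $\lambda_{\max}(\hat H^f)\ge0$. On both sides of the threshold, therefore,

$$
D_p\ge\lambda_{\min}(\hat C(\hat\vartheta)).\tag{4}
$$

By Assumptions 4 and 5 and Lemma C.3,

$$
\Phi_p\le\frac{B'c'}{A}\,\frac N{s_p}=O_P(\sqrt N).
$$

Hence $\Phi_p/\Phi_N=O_P(N^{-1/2})$. By (C2), $T_p/T_N\to0$ in probability. By (C3),

$$
\mathcal B_N-\mathcal B_p\ge(1-\eta)T_N-(1+b)T_p>0
$$

with high probability. This proves (ii).

Away from the threshold, Eq. (4) is the only property of $D_p$ that we used. It holds for $\lambda_{\min}(\hat H)$ when $p\ge N$. By Assumption 6, it also holds when $\lambda_{\min}(\hat H^f)\ge0$. This proves the last claim. $\square$

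## Appendix D: Upper bound and general encodings

**Remark (Upper bound).** Theorem E.2 of Ref. [3] concerns the analogous expression with weight $\alpha\xi_{\max}^2$, where $\xi_{\max}^2$ is the largest squared residual, and spectral factor

$$
\frac{\operatorname{rank}(\hat H)\,\lambda_{\max}(C_f(\hat\vartheta))}{\lambda_{\min}(\hat H)} .
$$

It assumes that $\lambda_{\min}(\hat H^f)$ decreases as $p$ rises to $N$, which gives $\lambda_{\min}(\hat H^f)\ge0$. It also assumes that $\lambda_{\max}(C_f(\hat\vartheta))$ is comparable to its initial value. The rank equals $N$ at the threshold and is at most $p=O(N)$ elsewhere. With (C1)–(C3) read for this expression, the proof above gives the same ratio $O_P(N^{-1/2})$ and the same peak.

**Remark (Non-analytic encodings).** Analyticity served only to show $s_N=O_P(1)$. Under (C1), it can be dropped.

Applying Lemma C.2 to a projector shows that $g$ lies in a given subspace of codimension $k$ with probability at most $(\kappa/k)^8$. Fix $m\ge1$ and put $n=N-m$. The event $E$ that $g_1,\dots,g_n$ are linearly independent then fails with probability at most $\sum_{k>m}(\kappa/k)^8$.

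On $E$, let $P$ be the rank-$(m+1)$ projector onto the orthogonal complement of $g_1,\dots,g_{n-1}$, and put $v=Pg_n/\|Pg_n\|$. This vector lies in the range of $Z$, so

$$
s_N\le\|Z^\top v\|^2=\|Pg_n\|^2+\sum_{i>n}(v^\top g_i)^2 .
$$

Hence $\mathbb E[s_N\mathbf 1_E]\le c'(2m+1)$. Taking $m$ large and applying Markov's inequality gives $s_N=O_P(1)$.

## Appendix E: Why concentration must be uniform

Lipschitz continuity of each individual circuit does not suffice for a strict peak. The following example is not needed for the proof of Theorem B.1.

**Proposition E.1.** *There are analytic PQCs with Gaussian inputs and Lipschitz gradient maps that satisfy Assumptions 1–7, (C2) and (C3) for $N/2\le p\le2N$, but for which $\mathbb P(\mathcal B_p>\mathcal B_N)\to1$ whenever $N<p\le2N$.*

*Proof.* Write $x=(x^{(0)},\dots,x^{(2N)})$. For integers $M_p$ chosen below, let

$$
f_\vartheta(x)=h_p(x^{(0)})\sum_{j=1}^p\sin\vartheta_j\,\sin x^{(j)},\qquad h_p(t)=a_p\cos^{M_p}t,
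$$

where $a_p>0$ normalizes $\mathbb E\,h_p(x^{(0)})^2=1$. To realize this model, prepare $p$ qubits in the states $R_Z(x^{(j)})R_Y(\vartheta_j)|0\rangle$ and $M_p$ further qubits in $R_Y(x^{(0)})|0\rangle$. Then measure $a_p\big(\sum_j\sigma^y_j\big)\otimes(\sigma^z)^{\otimes M_p}$. At $\vartheta_0=0$, we have $\mathbb E[gg^\top]=c\,\mathbb I$ with $c=\mathbb E\sin^2x^{(1)}$.

Let $y$ be independent of $x$, equal to $1$ with probability $N^{-2}$ and to $0$ otherwise. Let training return $0$ if all labels vanish, and a global minimizer otherwise. With high probability, all training labels vanish. In that case,

$$
\hat\vartheta=\vartheta_0,\qquad \hat H^f=0,\qquad w_p=\alpha=N^{-2},\qquad \mathcal L'_p\le\alpha/2 .
$$

Assumptions 1–6 and (C2) follow, with full rank obtained as in Lemma C.1. Moreover, $T_p=\alpha cN/((N+1)s_p)$.

As $M_p\to\infty$, we have $a_p^{1/M_p}=1/\|\cos x^{(0)}\|_{2M_p}\to1$, so $h_p(x^{(0)})\to0$ almost surely. We use this to choose $M_p$ inductively. First pick $0<\varepsilon_p\le1/p$ such that, for every $N<p$, the square Jacobian of size $N$ satisfies $\mathbb P(s_N<2\varepsilon_p)\le1/p$. Then take $M_p$ so large that, for every $N\le2p$,

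$$
s_p\le\operatorname{Tr}\{ZZ^\top\}\le p\sum_{i=1}^N h_p(x_i^{(0)})^2\le\varepsilon_p
$$

with probability at least $1-1/p$.

With high probability, $T_p\ge\alpha cp/2>\mathcal L'_p$ for each $p$ in the stated range. This gives Assumption 7 in the form (C3). For $p>N$, we also have $s_p\le s_N/2$ with high probability. Hence $\mathcal B_p\ge T_p\ge2T_N>\mathcal B_N$. $\square$

**Remark (Consistency of the hypotheses).** With $M_p=0$, the same example satisfies every hypothesis of Theorem B.1. The gradient map is then 1-Lipschitz, which gives (C1). The entries of $Z$ are i.i.d., centered and bounded, and such square matrices have least singular value $O_P(N^{-1/2})$ [9, Theorem 1.1]. Hence $T_N/\alpha\to\infty$ in probability, which gives (C3).
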